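# On the Guignard constraint qualification for sharp local minimizers: a proof by tilting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Volk identified the Guignard constraint qualification as the weakest condition which makes a feasible point a strong Karush-Kuhn-Tucker point for all smooth objective functions with a sharp local minimum at that point. We give a two-paragraph proof of their theorem. Each direction follows by adding a linear term to the objective function. The only result quoted is the Farkas lemma, and a remark shows how to avoid it as well. Necessity of the constraint qualification requires that at least one such objective function exists, a proviso which cannot be dropped. Under it, ordinary Karush-Kuhn-Tucker multipliers for all these functions already force the constraint qualification.

**KEYWORDS**
Sharp local minimizer, strong Karush-Kuhn-Tucker point, Guignard constraint qualification, linear perturbation

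**AMS CLASSIFICATION**
90C30, 90C46

## 1. Introduction

This note concerns a feasible point $\bar x$ of the problem

$$P:\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid g(x)\le 0,\ h(x)=0\},$$

where $g\in C^1(\mathbb R^n,\mathbb R^p)$, $h\in C^1(\mathbb R^n,\mathbb R^q)$, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable at $\bar x$. The point $\bar x$ is a *sharp local minimizer* if, for some constant $\alpha>0$,

$$f(x)-f(\bar x)\ \ge\ \alpha\|x-\bar x\|\quad\text{for all } x\in X \text{ sufficiently close to }\bar x. \tag{1}$$

The choice of norm only affects $\alpha$, and we take the Euclidean one. Keeping $g$, $h$ and $\bar x$ fixed, we collect all objective functions with this property in the set $\mathcal F_s(X,\bar x)$.

**Example 1.1.** *Let $n=2$ and $g(x)=(x_2^2-x_1^3,\,-x_2,\,x_2-x_1)^\intercal$, without equality constraints. Feasible points satisfy $0\le x_2\le x_1$, so that $f(x)=x_1$ fulfills (1) at $\bar x=0$ with $\alpha=1/\sqrt2$.*

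By a theorem of Gould and Tolle [1], the Guignard constraint qualification (GCQ) is exactly what is needed for $\bar x$ to be a Karush-Kuhn-Tucker (KKT) point of every smooth objective function with a local minimum at $\bar x$. Still and Streng [2, Th. 3.6] characterized sharp local minimizers by a stronger form of the KKT conditions, assuming the Mangasarian-Fromovitz constraint qualification. Stein and Volk [3] expressed this form algebraically by their notion of a strong KKT point. Their main result [3, Th. 4.1] identifies the GCQ as the weakest condition that makes $\bar x$ a strong KKT point for all $f\in\mathcal F_s(X,\bar x)$. Here the necessity of the GCQ must be read with the proviso $\mathcal F_s(X,\bar x)\ne\emptyset$ (see Example 3.3). Multiobjective versions of the question are treated in [4].

The proof in [3] describes both sharp minimality and the strong KKT property by interiors of polar cones, and then recovers the cones from their interiors. It passes through five auxiliary statements [3, Lem. 2.4, 2.5, 3.1, 3.3, Prop. 3.5]. These rest on Tucker's theorem of the alternative, the Farkas lemma, a formula for the interior of a polar cone [5, Ex. 6.22], and the theorem on closures of relative interiors [6, Th. 6.3].

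Our purpose is a direct proof which needs no auxiliary statements and keeps only the Farkas lemma from this list. We tilt the objective function twice. A small tilt by the sum of the active inequality gradients makes all their multipliers positive at once. A tilt by a regular normal vector, however long, preserves sharpness, and this yields the GCQ. The stability of sharp minimizers under small perturbations is a known idea which goes back to Polyak [7]. A recent account in terms of tilts is [8, Th. 2.2].

Section 2 recalls the definitions, and Section 3 contains the theorem with its proof. In Section 4 we deduce the characterization of sharp local minimizers from [3], before Section 5 adds some final remarks.

## 2. Strong Karush-Kuhn-Tucker points and the Guignard constraint qualification

Let $G$ be the matrix whose columns are the gradients $\nabla g_i(\bar x)$ with $g_i(\bar x)=0$, and let $H$ have the columns $\nabla h_j(\bar x)$, $j=1,\dots,q$. Either matrix may have no columns, in which case the corresponding terms below are zero and the corresponding conditions are void. Vector inequalities are meant componentwise, and $e$ is the vector of ones.

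**Definition 2.1** (cf. [3, Def. 2.1])**.** *The point $\bar x\in X$ is a* KKT point *for $f$ if*

$$\nabla f(\bar x)+G\lambda+H\mu=0 \tag{2}$$

*has a solution $(\lambda,\mu)$ with $\lambda\ge0$. It is a* strong KKT point *for $f$ if (2) has a solution with $\lambda>0$ and, in addition, $\operatorname{rank}(G,H)=n$.*

The tangent cone and the linearization cone at $\bar x$ are

$$\begin{aligned}
T&=\{d\in\mathbb R^n\mid (x^k-\bar x)/t^k\to d\ \text{ for some } x^k\in X,\ t^k\searrow0\},\\
L&=\{d\in\mathbb R^n\mid G^\intercal d\le0,\ H^\intercal d=0\}.
\end{aligned}$$

The polar of a cone $C$ is the closed set $C^\circ=\{v\mid v^\intercal d\le 0\text{ for all }d\in C\}$, and the *GCQ* at $\bar x$ is the inclusion $T^\circ\subseteq L^\circ$. We use the Farkas lemma in the following standard form.

**Lemma 2.2** (Farkas, see [9])**.** $L^\circ=\{G\lambda+H\mu\mid\lambda\ge0,\ \mu\in\mathbb R^q\}$.

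In particular, $\bar x$ is a KKT point for $f$ exactly when $-\nabla f(\bar x)\in L^\circ$.

## 3. The weakest constraint qualification

The equivalence of a and b below is the theorem of Stein and Volk. Assertion c comes at no extra cost.

**Theorem 3.1.** *For $\bar x\in X$ consider the following assertions.*

*a) The GCQ holds at $\bar x$.*

*b) $\bar x$ is a strong KKT point for every $f\in\mathcal F_s(X,\bar x)$.*

*c) $\bar x$ is a KKT point for every $f\in\mathcal F_s(X,\bar x)$.*

*Then a implies b, and b implies c. If $\mathcal F_s(X,\bar x)\neq\emptyset$, all three are equivalent.*

**Proof.** Assume a, let $f\in\mathcal F_s(X,\bar x)$ have the constant $\alpha$, and let $d=\lim_k(x^k-\bar x)/t^k\in T$. Inserting $x^k$ into (1), dividing by $t^k$ and passing to the limit gives $\nabla f(\bar x)^\intercal d\ge\alpha\|d\|$. The Cauchy-Schwarz inequality and the GCQ therefore yield

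$$w-\nabla f(\bar x)\in T^\circ\subseteq L^\circ\quad\text{for all } w \text{ with }\|w\|\le\alpha. \tag{3}$$

By Lemma 2.2 the range of $(G,H)$ thus contains a ball, so that $\operatorname{rank}(G,H)=n$. Now take $w=-\varepsilon Ge$, with $\varepsilon>0$ so small that $\|w\|\le\alpha$. Then (3) and Lemma 2.2 provide $\lambda\ge0$ and $\mu$ with

$$\nabla f(\bar x)+G(\lambda+\varepsilon e)+H\mu=0.$$

Since $\lambda+\varepsilon e>0$, this proves b. Clearly, b implies c.

Assume c, and fix some $f\in\mathcal F_s(X,\bar x)$ with constant $\alpha$. For any $v\in T^\circ$ and $\varepsilon>0$ we have

$$v^\intercal(x-\bar x)\ \le\ \tfrac{\varepsilon\alpha}{2}\,\|x-\bar x\|\quad\text{for all } x\in X\text{ sufficiently close to }\bar x. \tag{4}$$

Otherwise feasible points $x^k\to\bar x$ would violate this inequality, and a cluster point $d$ of the unit vectors $(x^k-\bar x)/\|x^k-\bar x\|$ would satisfy $d\in T$ and $v^\intercal d\ge\varepsilon\alpha/2>0$. By (1) and (4) the function

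$$f_\varepsilon(x)=\varepsilon f(x)-v^\intercal x$$

lies in $\mathcal F_s(X,\bar x)$, with constant $\varepsilon\alpha/2$. Hence c gives $v-\varepsilon\nabla f(\bar x)=-\nabla f_\varepsilon(\bar x)\in L^\circ$. Letting $\varepsilon\searrow0$ we obtain $v\in L^\circ$, which proves a. $\square$

When the GCQ fails and one $f\in\mathcal F_s(X,\bar x)$ is known, the proof produces objective functions without multipliers explicitly.

**Example 3.2.** *In Example 1.1 one finds $T=\{d\mid d_1\ge0,\ d_2=0\}$ and $L=\{d\mid 0\le d_2\le d_1\}$. The origin is a strong KKT point for $f(x)=x_1$, with $\lambda=e$. However, $v=(0,1)^\intercal$ lies in $T^\circ\setminus L^\circ$. Every function $f_\varepsilon(x)=\varepsilon x_1-x_2$ with $\varepsilon>0$ has a sharp local minimum at the origin. For $\varepsilon<1$ it has no KKT multipliers there, since it decreases along $(1,1)^\intercal\in L$.*

For $\mathcal F_s(X,\bar x)=\emptyset$ assertions b and c are vacuously true. The next example, whose feasible set is taken from [3, Sec. 3], shows that the GCQ may then fail.

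**Example 3.3.** *Let $X=\{x\in\mathbb R^2\mid x_1^3\le0\}$ and $\bar x=0$. As $X$ contains the $x_2$-axis, (1) would force both $\partial_2f(0)\ge\alpha$ and $-\partial_2f(0)\ge\alpha$. Thus $\mathcal F_s(X,\bar x)$ is empty. The GCQ fails because $(1,0)^\intercal\in T^\circ$, whereas $L^\circ=\{0\}$.*

**Remark 3.4.** *The statement of [3, Th. 4.1] omits the proviso $\mathcal F_s(X,\bar x)\ne\emptyset$. Its proof sets the empty case aside as trivial and derives the GCQ only in the remaining case. By Example 3.3, what holds trivially in the empty case is assertion b, not the GCQ. The proviso therefore loses nothing, and Theorem 3.1 settles all cases: b holds if and only if the GCQ holds or $\mathcal F_s(X,\bar x)$ is empty.*

## 4. Application to the characterization of sharp local minimizers

Together with the usual sufficiency argument (cf. [2,3]), Theorem 3.1 also gives [3, Th. 3.4].

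**Corollary 4.1.** *Under the GCQ at $\bar x\in X$, sharp local minimality of $\bar x$ for $P$ is equivalent to the strong KKT property.*

**Proof.** One direction is part of Theorem 3.1. For the other, suppose that a strong KKT point $\bar x$ is not a sharp local minimizer. Then there are feasible points $x^k\to\bar x$ with $f(x^k)-f(\bar x)<\|x^k-\bar x\|/k$. Let $d$ be a cluster point of the unit vectors $(x^k-\bar x)/\|x^k-\bar x\|$. Taking limits of difference quotients of $f$, the active $g_i$ and $h$ gives $\nabla f(\bar x)^\intercal d\le0$, $G^\intercal d\le0$ and $H^\intercal d=0$. From (2) we obtain $\nabla f(\bar x)^\intercal d+\lambda^\intercal G^\intercal d=0$, and $\lambda>0$ forces $G^\intercal d=0$. Thus the unit vector $d$ is orthogonal to all columns of $(G,H)$, contradicting $\operatorname{rank}(G,H)=n$. $\square$

## 5. Final remarks

The individual steps in the proof of Theorem 3.1 are classical. Its two limit arguments are of the kind used in [2, Th. 3.2] and [3, Lem. 3.1], and (4) is the familiar description of regular normals [5, Prop. 6.5]. The shift by $\varepsilon Ge$ is the usual device for writing interior points of a finitely generated cone with positive coefficients. Testing the GCQ with specially chosen objective functions is the idea of [1]. The simplification lies in applying the shift directly to (3) and in using the test functions $\varepsilon f(x)-v^\intercal x$. The former replaces Tucker's theorem. The latter reach every $v\in T^\circ$, so that interiors of cones never have to be described or compared.

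Even the Farkas lemma can be avoided, by minimizing a sum of exponentials as in the variational proof of Gordan's theorem [10, Sec. 2.2]. Its nontrivial inclusion was only used to pass from (3) to the strong KKT property, and this step can also be done as follows. Choosing $w=\alpha d$ in (3) gives $\nabla f(\bar x)^\intercal d\ge\alpha$ for all unit vectors $d\in L$. Hence $L$ contains no line, which means $\operatorname{rank}(G,H)=n$. Let $a_1=\nabla f(\bar x)$, and let $a_2,\dots,a_m$ be the columns of $(G,H,-H)$. Then $\max_j a_j^\intercal d$ is positive for every unit vector $d$, inside or outside $L$, and by compactness it is at least some $\delta>0$. Therefore $\sum_j\exp(a_j^\intercal d)\ge\exp(\delta\|d\|)$ holds on $\mathbb R^n$, and this sum attains its minimum at some $\bar d$. Its gradient $\sum_j\exp(a_j^\intercal\bar d)\,a_j$ vanishes there, and division by $\exp(a_1^\intercal\bar d)$ gives (2) with $\lambda>0$.

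## References

[1] Gould F, Tolle J. A necessary and sufficient qualification for constrained optimization. SIAM Journal on Applied Mathematics. 1971;20(2):164–172.

[2] Still G, Streng M. Optimality conditions in smooth nonlinear programming. Journal of Optimization Theory and Applications. 1996;90(3):483–515.

[3] Stein O, Volk M. On the weakest constraint qualification for sharp local minimizers. Optimization. 2024; doi:10.1080/02331934.2024.2322155. All numbering and comments in this note refer to the preprint version dated March 10, 2023.

[4] Stein O, Volk M. Generalized polarity and weakest constraint qualifications in multiobjective optimization. Journal of Optimization Theory and Applications. 2023; doi:10.1007/s10957-023-02256-7.

[5] Rockafellar R, Wets R. Variational analysis. Springer; 2009.

[6] Rockafellar R. Convex analysis. Princeton University Press; 1970.

[7] Polyak B. Introduction to optimization. Optimization Software; 1987.

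[8] Domínguez Corella A. On the geometry of sharp minima. arXiv:2605.24766; 2026. Preprint.

[9] Mangasarian O. Nonlinear programming. SIAM; 1994.

[10] Borwein J, Lewis A. Convex analysis and nonlinear optimization: Theory and examples. 2nd ed. Springer; 2006.
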